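# Feature Reduction with Depth-Independent Loss for Tree Structured Group Lasso via Hierarchical Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured group Lasso (TGL) selects features that are arranged in a hierarchy of groups. Given a ball containing the dual optimum, safe screening removes nodes whose coefficients must vanish. The ideal test for a node is a nonconvex problem, and the MLFre rule of Wang and Ye solves a relaxation of it. We measure a rule by its *loss*, the factor by which the ball must shrink for the rule to match the ideal test. The loss of MLFre is infinite, even with two samples and two features. We propose **Hi**erarchically **L**inearized **F**eature **re**duction (HiLFre), which is safe, removes every node that MLFre removes, and has finite loss. With $N$ samples and $p$ features, its loss at a node $G$ is at most $4\sqrt2\min\{N,|G|\}^{1/2}$, at a cost of $O(Np)$ for the whole tree. In polynomial time, the loss falls to $O(\min\{N^{1/4},|G|^{1/6}\})$. These bounds hold for all data matrices, weights and balls, and do not depend on the depth of the tree. The exponent $1/4$ is optimal under the planted clique hypothesis.

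## 1 Introduction

Tree structured group Lasso (TGL) [10, 22] penalizes the Euclidean norms of nested groups of coefficients, so that entire subtrees of features drop out of the solution. Its proximal operator can be computed in one pass over the tree [9, 12]. Solving TGL for many parameter values is nevertheless expensive when the number of features is large.

*Safe screening* [5] lowers this cost by removing features that are provably inactive. A screening method consists of a region containing the dual optimum and a test performed on that region. For TGL, Wang and Ye [19] introduced MLFre, which tests the nodes layer by layer on a ball. Later work has greatly improved the regions. Examples are Gap Safe balls [13, 14], Dynamic Sasvi [21], Hölder domes [16] and RYU balls [17]. Screening rules and dual certificates have also been developed for general overlapping groups [1, 11]. The tests for nested groups in [13, 14, 18, 19], however, all use one relaxation: the image of the safe ball under the data matrix is replaced by a ball whose radius comes from a spectral norm.

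We show that this relaxation can waste an arbitrarily large factor in the radius, and we propose HiLFre to repair it. Our main result, Theorem 9, strengthens the main theorem of [19] (Theorem 14 there). To our knowledge, it gives the first efficient test for arbitrary trees that is guaranteed to be within a bounded factor of the ideal test. It applies to every safe ball and extends to domes, so it can be used with all the regions above.

There are two difficulties. The first is that the test function composes norms and thresholds once per layer, so an approximation that loses a constant at each layer is useless on a deep tree. Our main technical contribution is a hierarchical linearization that loses a factor $4\sqrt2$ in total, at any depth and around any center (Sections 3 and 4). The second is that the resulting problem is still nonconvex. We bound its value by evaluating it along a short list of directions (Section 5). This step adapts the use of normalized columns as candidate directions in sparse PCA [4] and in the estimation of $2\to q$ norms [7]; see [8] for recent work on the latter. Section 6 separates HiLFre from MLFre and gives a conditional lower bound. All proofs are in the supplement that follows the references.

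**Notation**: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $B(\mathbf o,r)$ for a closed ball, and $\gamma_+=\max(\gamma,0)$. For $G\subseteq[p]=\{1,\dots,p\}$, the vector $\mathbf z_G$ equals $\mathbf z$ on $G$ and zero elsewhere. The columns of $\mathbf X$ are $\mathbf x_i$, and $\mathbf X_G$ is the submatrix with columns in $G$. The coordinate vectors are $\mathbf e_i$, and $\operatorname{sign}(0)=1$. Costs count exact arithmetic operations, comparisons and square roots.

## 2 Basics

We begin with the tree structure.

**Definition 1.** *An index tree $\mathcal T$ is a family of nonempty subsets of $[p]$, called nodes, any two of which are disjoint or nested. Each node $G$ has a weight $w_G\ge0$, and each feature lies in a node of positive weight. The set $\operatorname{ch}(G)$ of children of $G$ consists of the maximal nodes properly contained in $G$.*

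Several roots are allowed. We add every missing singleton as a node of weight zero. The leaves are then the singletons, and every other node is partitioned by at least two children. Hence $G$ contains fewer than $2|G|$ nodes.

For $\mathbf X\in\mathbb R^{N\times p}$, $\mathbf y\in\mathbb R^N$ and $\lambda>0$, the problem is

$$\min_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda\phi(\beta),\qquad \phi(\beta)=\sum_{G\in\mathcal T}w_G\|\beta_G\|.\tag{TGL}$$

The dual optimum $\theta^*(\lambda)=(\mathbf y-\mathbf X\beta^*)/\lambda$ is the same for all minimizers $\beta^*$. The optimality condition is $\mathbf X^T\theta^*(\lambda)\in\partial\phi(\beta^*)$.

For $\mathbf z\in\mathbb R^p$, define from the leaves upward

$$s_{\{i\}}(\mathbf z)=|z_i|,\qquad \rho_G(\mathbf z)=(s_G(\mathbf z)-w_G)_+,\qquad s_G(\mathbf z)=\Big(\sum_{H\in\operatorname{ch}(G)}\rho_H(\mathbf z)^2\Big)^{1/2}\ \text{ if }|G|>1.\tag{1}$$

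The function $s_G$ is the test function of MLFre, written $\|\mathbf S^i_j(\cdot)\|$ in [19].

**Lemma 2.** [19] *Let $\mathcal B_H=\{\zeta:\zeta=\zeta_H,\ \|\zeta\|\le w_H\}$ and $\mathcal C_G=\sum_{H\subsetneq G}\mathcal B_H$, where the empty sum is $\{0\}$.*

(i): *$s_G(\mathbf z)$ is the distance from $\mathbf z_G$ to $\mathcal C_G$.*

(ii): *If $s_G(\mathbf X^T\theta^*(\lambda))<w_G$, then $\beta^*_G=0$ for every minimizer.*

Suppose that $\theta^*(\lambda)\in B(\mathbf o,r)$, and put $\mathbf c=\mathbf X^T\mathbf o$. By Lemma 2, we may discard $G$ if it passes the *ideal test*

$$\max\{s_G(\mathbf X^T\theta):\theta\in B(\mathbf o,r)\}<w_G.\tag{Ideal}$$

Problems (19) and (20) of [19] relax this test to

$$\max\{s_G(\mathbf z):\|\mathbf z_G-\mathbf c_G\|\le r\|\mathbf X_G\|_2\}<w_G.\tag{MLFre}$$

The next definition measures what such a relaxation gives up.

**Definition 3.** *A sphere rule receives $\mathbf X$, the weighted tree, a node $G$ and a ball $B(\mathbf o,r)$, and decides whether to discard $G$.*

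(i): *The rule is safe if, whenever it discards $G$, we have $\beta_G^*=0$ for all $(\mathbf y,\lambda)$ whose dual optimum lies in the ball and for all minimizers $\beta^*$.*

(ii): *The rule has loss at most $L$ if it discards $G$ on $B(\mathbf o,r)$ whenever (Ideal) holds on $B(\mathbf o,Lr)$.*

## 3 Bounding the Test Function via Hierarchical Linearization

When $\mathbf c=0$, the quantity $s_G(\mathbf c+\mathbf v)^2$ is a convex function of the squares $v_i^2$. This fails for a general center, because a perturbation of a group acts differently along the current residual and across it. We restore the property by giving each node one coordinate of its own.

For each node, set

$$a_G=s_G(\mathbf c),\qquad m_G=(a_G-w_G)_+,\qquad \mu_G=(w_G-a_G)_+,\qquad \kappa_G=m_G/a_G,\tag{2}$$

with $\kappa_G=0$ if $a_G=0$. Define

$$\mathbf g_{\{i\}}=\operatorname{sign}(c_i)\mathbf e_i,\qquad \mathbf g_G=\sum_{H\in\operatorname{ch}(G)}\frac{m_H}{a_G}\,\mathbf g_H\ \text{ if }|G|>1,\tag{3}$$

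where the sum is taken to be zero if $a_G=0$. We call $\mathbf f_G=\mathbf X\mathbf g_G$ the *aggregated feature* of $G$. These vectors obey the same recursion as the $\mathbf g_G$, so all of them can be computed in $O(Np)$ operations.

---

**Algorithm 1** Hierarchical Linearization: $Q_G(\cdot)$.

**Input:** the numbers in (2), and $\mathbf t=(t_H)_{H\in\mathcal T}\ge0$.

**Output:** $Q_G(\mathbf t)$ for all nodes $G$.

Visit each node $G$ after its children.

1. If $G$ is a leaf, set $Q_G=t_G$ and $h_G=\sqrt{t_G}$.
2. Otherwise, set
$$Q_G=\sum_{H\in\operatorname{ch}(G)}U_H,\qquad h_G=\max\Big\{2\sqrt{t_G},\ \sqrt{a_G^2/4+Q_G}-a_G/2\Big\}.$$
3. In both cases, set
$$U_G=\kappa_GQ_G+(1-\kappa_G)(h_G-\mu_G)_+^2.$$

---

The value $Q_G(\mathbf t)$ depends only on the $t_H$ with $H\subseteq G$, and it takes $O(|G|)$ operations to compute. The following theorem compares it with the test function in both directions.

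**Theorem 4.** *For $\mathbf c,\mathbf v\in\mathbb R^p$, let $\mathbf t(\mathbf v)=(\langle\mathbf g_H,\mathbf v\rangle^2)_{H\in\mathcal T}$. Every node $G$ satisfies the following.*

(i): *$Q_G$ is convex and nondecreasing in each coordinate, and $Q_G(0)=0$.*

(ii): $0\le s_G(\mathbf c+\mathbf v)^2-a_G^2-2a_G\langle\mathbf g_G,\mathbf v\rangle\le Q_G(\mathbf t(\mathbf v))$.

(iii): $4Q_G(\mathbf t(\mathbf v))\le\frac12\big[s_G(\mathbf c+4\sqrt2\,\mathbf v)^2+s_G(\mathbf c-4\sqrt2\,\mathbf v)^2\big]-a_G^2$.

**Remark 1.** *The constants do not accumulate over the layers. The upper bound requires halving $a_G$ in step 2. The factor $4$ in (iii) compensates for this through the identity*
$$\sqrt{a^2+4Q}-a=2\big(\sqrt{a^2/4+Q}-a/2\big).$$
*After squaring, the same factor $4$ is available again at the parent.*

## 4 HiLFre Inspired by the Hierarchical Linearization

We apply Theorem 4 to $\mathbf v=\mathbf X^T\mathbf u$, for which $\langle\mathbf g_H,\mathbf v\rangle=\langle\mathbf f_H,\mathbf u\rangle$. Let

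$$V_G(r)=\max_{\|\mathbf u\|\le r}s_G(\mathbf c+\mathbf X^T\mathbf u)^2-a_G^2,\qquad \Psi_G(r)=\max_{\|\mathbf u\|\le r}Q_G\big((\langle\mathbf f_H,\mathbf u\rangle^2)_H\big).\tag{4}$$

The ideal test reads $a_G^2+V_G(r)<w_G^2$. Any approximation of $\Psi_G$ yields an approximation of this test.

**Theorem 5.** *Suppose that $\Psi_G(r)\le q\le\Psi_G(\alpha r)$ for some $\alpha\ge1$. Then*

$$V_G(r)\ \le\ 2a_Gr\|\mathbf f_G\|+q\ \le\ V_G(4\sqrt2\,\alpha r).$$

The construction of HiLFre therefore has three steps.

**Step 1** Choose a ball containing $\theta^*(\lambda)$.

**Step 2** Compute a number $q$ as in Theorem 5, with $\alpha$ small.

**Step 3** Compare $a_G^2+2a_Gr\|\mathbf f_G\|+q$ with $w_G^2$.

## 5 The Proposed Feature Reduction Method for TGL

Sections 5.1 to 5.3 carry out these steps in order.

### 5.1 Estimation of the Dual Optimum

Any safe ball will do, and we recall two. Let $\lambda_{\max}$ be the least $\lambda$ for which zero solves (TGL), and let $0<\lambda<\lambda_0\le\lambda_{\max}$. If $\lambda_0<\lambda_{\max}$, put $\mathbf n=\mathbf y/\lambda_0-\theta^*(\lambda_0)$. If $\lambda_0=\lambda_{\max}$, let $\mathbf n$ be the normal vector specified in [19, Theorem 9]. Let $\mathbf y^\perp$ be the component of $\mathbf y$ orthogonal to $\mathbf n$. That theorem states that

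$$\theta^*(\lambda)\in B\big(\theta^*(\lambda_0)+\tau\mathbf y^\perp,\ \tau\|\mathbf y^\perp\|\big),\qquad \tau=\tfrac12\big(1/\lambda-1/\lambda_0\big).\tag{5}$$

The Gap Safe ball [14] is centered at any dual feasible point. Its radius is $\sqrt{2\,\mathrm{Gap}}/\lambda$, where $\mathrm{Gap}$ is the duality gap between that point and any primal point.

### 5.2 Bounding the Nonconvex Optimization Problem in (4)

Fix $G$. Let $\nu=\min\{N,|G|\}$, and let $\mathcal N$ be the set of nodes $H\subseteq G$ with $\mathbf f_H\ne0$. A maximum over an empty $\mathcal N$ is taken to be zero. We first find a matrix that gives every aggregated feature a fair share of its largest possible correlation.

**Lemma 6.** *In time polynomial in $N$ and $|G|$, one can compute $\mathbf W\succ0$ with $\operatorname{tr}\mathbf W=1$ and*

$$\sum_{H\in\mathcal N}\frac{\mathbf f_H\mathbf f_H^T}{\mathbf f_H^T\mathbf W\mathbf f_H}\preceq4|G|\,\mathbf I.\tag{6}$$

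The next bounds hold for all nonnegative reweightings of the aggregated features at once. This is needed because the relevant weights form a subgradient of $Q_G$ at an unknown maximizer.

**Lemma 7.** *Let $\mathbf M=\sum_{H\in\mathcal N}d_H\mathbf f_H\mathbf f_H^T$ with all $d_H\ge0$, and let $b=\max_{K\in\mathcal N}\mathbf f_K^T\mathbf M\mathbf f_K/\|\mathbf f_K\|^2$.*

(i): $\|\mathbf M\|_2\le\operatorname{tr}\mathbf M$.

(ii): $\|\mathbf M\|_2\le\sqrt\nu\,\max\{\operatorname{tr}\mathbf M/\nu,\ b\}$.

(iii): $\|\mathbf M\|_2\le3|G|^{1/3}\max\{\operatorname{tr}(\mathbf M\mathbf W),\ b\}$.

For $H\subseteq G$ and $K\in\mathcal N$, put

$$t^0_H=\|\mathbf f_H\|^2,\qquad t^K_H=\langle\mathbf f_H,\mathbf f_K\rangle^2/\|\mathbf f_K\|^2,\qquad t^{\mathbf W}_H=\mathbf f_H^T\mathbf W\mathbf f_H.$$

Running Algorithm 1 on multiples of these vectors gives three estimates of $\Psi_G$.

**Theorem 8.** *Let $\alpha_1=\nu^{1/2}$, $\alpha_2=\nu^{1/4}$ and $\alpha_3=\sqrt3\,|G|^{1/6}$, and define*

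$$\begin{aligned}
q_1&=Q_G(r^2\mathbf t^0),\\
q_2&=\max\Big\{Q_G\big(r^2\mathbf t^0/\sqrt\nu\big),\ \max_{K\in\mathcal N}Q_G\big(\sqrt\nu\,r^2\mathbf t^K\big)\Big\},\\
q_3&=\max\Big\{Q_G\big(\alpha_3^2r^2\mathbf t^{\mathbf W}\big),\ \max_{K\in\mathcal N}Q_G\big(\alpha_3^2r^2\mathbf t^K\big)\Big\}.
\end{aligned}$$

*Then $\Psi_G(r)\le q_j\le\Psi_G(\alpha_jr)$ for $j=1,2,3$.*

### 5.3 The Multi-Layer Screening Rule

Combining Theorems 5 and 8 gives the main result.

**Theorem 9.** *For $j\in\{1,2,3\}$, let HiLFre$_j$ discard a node $G$ on $B(\mathbf o,r)$ if either (MLFre) holds or*

$$a_G^2+2a_Gr\|\mathbf f_G\|+q_j<w_G^2.\tag{HiLFre}$$

*The following statements hold for every data matrix, weighted index tree and ball.*

(i): *HiLFre$_j$ is safe, and it discards every node that MLFre discards.*

(ii): *Its loss is at most $L_j$, and its cost in addition to MLFre is as follows.*

| $j$ | $L_j$ | Additional cost |
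|---|---|---|
| 1 | $4\sqrt2\,\min\{N,\lvert G\rvert\}^{1/2}$ | $O(Np)$ for all nodes together |
| 2 | $4\sqrt2\,\min\{N,\lvert G\rvert\}^{1/4}$ | $O(N\lvert G\rvert^2)$ per node, or $O(\lvert G\rvert^2)$ if $\mathbf X_G^T\mathbf X_G$ is stored |
| 3 | $4\sqrt6\,\lvert G\rvert^{1/6}$ | polynomial in $N$ and $\lvert G\rvert$ per node |

(iii): *Let $D_G(\lambda)$ be the distance from $\theta^*(\lambda)$ to $\{\theta:s_G(\mathbf X^T\theta)\ge w_G\}$. HiLFre$_j$ discards $G$ on every ball that contains $\theta^*(\lambda)$ and has radius $r<D_G(\lambda)/(L_j+1)$. In particular, along a sequence $\lambda_{\max}=\lambda_0>\lambda_1>\cdots$ with the balls (5), it discards $G$ at $\lambda_{k+1}$ whenever*

$$\frac1{\lambda_{k+1}}-\frac1{\lambda_k}<\frac{2D_G(\lambda_{k+1})}{(L_j+1)\|\mathbf y\|}.$$

**Remark 2.** *As in [19], the nodes are tested from the top down, and the descendants of a discarded node are skipped. The test (MLFre) is included only for the comparison in (i). Safety, the loss bounds and (iii) hold without it, and then no spectral norms are needed.*

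**Remark 3.** *Lemma 2(ii) uses only the inclusion $\mathbf X^T\theta^*\in\partial\phi(\beta^*)$. Parts (i) and (ii) therefore hold for any differentiable convex data-fitting term $F(\mathbf X\beta)$, such as the logistic one, with $\theta^*=-\nabla F(\mathbf X\beta^*)/\lambda$.*

The regions in [16, 21] are domes, that is, intersections of a ball with a half-space. They cost only a further constant factor.

**Corollary 10.** *Let $\mathcal D$ be a dome with nonempty interior that contains $\theta^*(\lambda)$. There are an explicit point $\mathbf o\in\mathcal D$ and an explicit linear change of variables under which (HiLFre) is safe and discards $G$ whenever $s_G(\mathbf X^T\theta)<w_G$ throughout $\mathbf o+\sqrt{10}\,L_j(\mathcal D-\mathbf o)$.*

## 6 Comparisons and Lower Bounds

We compare HiLFre first with MLFre and then with all efficient sphere rules.

### 6.1 Comparison with MLFre

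The cheapest version of HiLFre already improves on MLFre by an unbounded factor.

**Proposition 11.** *There are instances with $N=2$ and unit columns that have the following properties.*

(i): *For any $\eta\in(0,1/2)$, there are a center and a node with $|G|=2$ such that (MLFre) fails for all $r\ge\eta^2$, while HiLFre$_1$ discards $G$ for all $r\le\eta/2$. Hence MLFre has no finite loss.*

(ii): *For any $k\ge3$, there are a center and a node with $|G|=k$, with all weights equal to one, such that (MLFre) fails for all $r\ge(k-1)^{-1/2}$, while HiLFre$_1$ discards $G$ for all $r<1$.*

*After one sample and one feature are added, each of these balls of positive radius on which $G$ is stated to be discarded arises as a sequential ball (5).*

The group tests of [13, 14, 18] use the same relaxation, so these examples apply to them as well.

### 6.2 Optimality of the Exponent

The *planted clique hypothesis* concerns the random graph $\mathcal G(n,1/2)$ and the same graph with a clique added on $\lceil n^{1/2-\delta}\rceil$ uniformly random vertices. It states that, for each $\delta>0$, no randomized polynomial-time algorithm distinguishes the two with error probability tending to zero. Its use for sparse PCA goes back to [2]. Our reduction uses the matrix of pairwise column products, whose restricted isometry property was observed in [3].

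**Theorem 12.** *Assume the planted clique hypothesis, and let $0<\varepsilon<1/8$. No safe polynomial-time sphere rule has loss $O(N^{1/4-\varepsilon})$ or $O(|G|^{1/8-\varepsilon})$.*

The reduction produces rational inputs, so it applies in whichever model of computation the hypothesis is assumed. As in Definition 3, it concerns rules that see $\mathbf y$ only through the ball.

## 7 Conclusion

HiLFre is a safe rule for TGL whose loss against the ideal node test is bounded independently of the depth of the tree, the weights and the conditioning of the data. The loss is finite at a cost of the same order as one multiplication by $\mathbf X^T$. In polynomial time, it attains the conditionally optimal exponent in the sample size. Both results rest on a two-sided comparison between the test function and a convex function of squared aggregated correlations.

The guarantees are worst-case statements, and we have not run numerical experiments. Our bounds on the exponent of $|G|$, namely $1/8$ and $1/6$, do not meet. It would also be of interest to extend Theorem 4 to groups that overlap without being nested.

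## References

[1] Y. Bai, C. Poon, and J. Liang. Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697, 2026.

[2] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

[3] J. Błasiok, R.-D. Buhai, P. K. Kothari, and D. Steurer. Semirandom planted clique and the restricted isometry property. arXiv:2404.14159, 2024.

[4] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950, 2015.

[5] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 8:667–698, 2012.

[6] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] L. Guth, D. Maldague, and J. Urschel. Estimating the matrix $p\to q$ norm. arXiv:2311.07677, 2023.

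[8] S. B. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

[9] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *JMLR*, 12:2297–2334, 2011.

[10] S. Kim and E. Xing. Tree-guided group lasso for multi-task regression with structured sparsity. In *ICML*, 2010.

[11] S. Lee and E. Xing. Screening rules for overlapping group lasso. arXiv:1410.6880, 2014.

[12] J. Liu and J. Ye. Moreau-Yosida regularization for grouped tree structure learning. In *NIPS*, 2010.

[13] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. GAP safe screening rules for Sparse-Group Lasso. In *NIPS*, 2016.

[14] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. *JMLR*, 18, 2017.

[15] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61:1025–1045, 2008.

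[16] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. arXiv:2203.00987, 2022.

[17] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. One to beat them all: "RYU", a unifying framework for the construction of safe balls. arXiv:2312.00640, 2023.

[18] J. Wang and J. Ye. Two-layer feature reduction for sparse-group lasso via decomposition of convex sets. In *NIPS*, 2014.

[19] J. Wang and J. Ye. Multi-layer feature reduction for tree structured group lasso via hierarchical projection. In *NIPS*, 2015.

[20] H. P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41:1655–1664, 1970.

[21] H. Yamada and M. Yamada. Dynamic Sasvi: Strong safe screening for norm-regularized least squares. arXiv:2102.04108, 2021.

[22] P. Zhao, G. Rocha, and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Annals of Statistics*, 2009.

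# Supplement

## A Proof of Lemma 2

The lemma is from [19]. We include a short proof for completeness.

(i): The claim is clear for leaves. If it holds for $H$, then $\rho_H(\mathbf z)$ is the distance from $\mathbf z_H$ to $\mathcal C_H+\mathcal B_H$. For a non-leaf node $G$, the set $\mathcal C_G$ is the sum of these sets over the children. They lie in orthogonal coordinate subspaces, so the squared distances add.

(ii): Put $\mathbf z=\mathbf X^T\theta^*$ and $\mathbf b=\beta_G^*$. The subgradient inequality gives

$$\langle\mathbf z,\mathbf b\rangle\ge\phi(\beta^*)-\phi(\beta^*-\mathbf b)\ge\sum_{H\subseteq G}w_H\|\mathbf b_H\|.$$

By (i), $\langle\mathbf z,\mathbf b\rangle\le\sum_{H\subsetneq G}w_H\|\mathbf b_H\|+s_G(\mathbf z)\|\mathbf b\|$. Thus $w_G\|\mathbf b\|\le s_G(\mathbf z)\|\mathbf b\|$, which forces $\mathbf b=0$. ∎

## B Proof of Theorem 4

We omit the subscript $G$ when one node is under consideration. For $\gamma\ge0$, let

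$$\Phi_\gamma(x)=(\sqrt x-\gamma)_+^2,\qquad x\ge0.$$

Its derivative on $(0,\infty)$ is $(1-\gamma/\sqrt x)_+$, so $\Phi_\gamma$ is convex and nondecreasing. For each node, define

$$\psi(s)=(s-w)_+^2-m^2-\kappa(s^2-a^2),\qquad s\ge0.$$

**Lemma 13.**

(i): *$\psi\ge0$, and $x\mapsto\psi(\sqrt x)$ is convex.*

(ii): *$\psi(a+x)=(1-\kappa)(x-\mu)_+^2$ for $x\ge0$.*

(iii): *$\psi(a-x)\le\psi(a+x)$ for $0\le x\le a$.*

*Proof.* If $a\le w$, then $m=\kappa=0$ and $\psi(s)=(s-w)_+^2$. All three claims follow.

If $a>w$, then $\mu=0$ and $\kappa=\Phi_w'(a^2)$. So $\psi(\sqrt x)$ is $\Phi_w(x)$ minus its tangent at $a^2$, which gives (i). Since $\kappa a=m$, for every $x\ge-a$ we have

$$\psi(a+x)\le(m+x)^2-m^2-\kappa(2ax+x^2)=(1-\kappa)x^2,$$

with equality if $x\ge0$. This gives (ii) and (iii). ∎

Write $\ell_G=\langle\mathbf g_G,\mathbf v\rangle$, and define the remainders

$$P_G(\mathbf v)=s_G(\mathbf c+\mathbf v)^2-a_G^2-2a_G\ell_G,\qquad R_G(\mathbf v)=\rho_G(\mathbf c+\mathbf v)^2-m_G^2-2m_G\ell_G.$$

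**Lemma 14.**

(i): *$s_G(\mathbf c+\mathbf v)\ge a_G+\ell_G$.*

(ii): *$P_G=\ell_G^2$ for a leaf, and $P_G=\sum_{H\in\operatorname{ch}(G)}R_H$ otherwise.*

(iii): *$R_G(\mathbf v)=\kappa_GP_G(\mathbf v)+\psi_G(s_G(\mathbf c+\mathbf v))$.*

*Proof.* (i): We use induction. The claim is immediate for leaves, and for non-leaf nodes with $a_G=0$. Otherwise, each child with $m_H>0$ satisfies $\rho_H(\mathbf c+\mathbf v)\ge m_H+\ell_H$ by the induction hypothesis. Since $\sum_Hm_H^2=a_G^2$, the Cauchy–Schwarz inequality gives

$$s_G(\mathbf c+\mathbf v)\ge\sum_H\frac{m_H}{a_G}\rho_H(\mathbf c+\mathbf v)\ge\sum_H\frac{m_H}{a_G}(m_H+\ell_H)=a_G+\ell_G.$$

(ii): For a leaf, expand $(c_i+v_i)^2$. Otherwise, use (1) together with $a_G^2=\sum_Hm_H^2$ and $a_G\ell_G=\sum_Hm_H\ell_H$. The last identity also holds when $a_G=0$, because then all $m_H$ vanish.

(iii): Substitute the definitions and use $\kappa a=m$. ∎

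*Proof of Theorem 4(i).* For a leaf, $(h-\mu)_+^2=\Phi_\mu(t_G)$. For any other node,

$$(h-\mu)_+^2=\max\big\{\Phi_\mu(4t_G),\ \Phi_{a/2+\mu}(a^2/4+Q_G)\big\}.$$

Since $0\le\kappa\le1$, induction shows that $Q_G$ and $U_G$ are convex, nondecreasing and zero at the origin. ∎

In the next two proofs, $Q$, $h$ and $U$ are evaluated at $\mathbf t(\mathbf v)$, so $\sqrt{t_G}=|\ell_G|$.

*Proof of Theorem 4(ii).* Put $\Delta=s_G(\mathbf c+\mathbf v)-a$. Lemma 14(i) gives $\Delta\ge\ell$, and hence

$$P=\Delta^2+2a(\Delta-\ell)\ge0.\tag{7}$$

We prove $P_G\le Q_G$ and $R_G\le U_G$ together by induction. The first inequality follows from Lemma 14(ii) and the hypothesis for the children.

We claim that $|\Delta|\le h$. For a leaf, this is the triangle inequality. For any other node, it is clear if $|\Delta|\le2|\ell|$. If $|\Delta|>2|\ell|$, then $\Delta\ge\ell$ forces $\Delta>0$ and $\Delta-\ell\ge\Delta/2$. By (7), $\Delta^2+a\Delta\le P\le Q$, and so

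$$\Delta\le\sqrt{a^2/4+Q}-a/2\le h.$$

By the claim and Lemma 13, $\psi(a+\Delta)\le\psi(a+|\Delta|)\le(1-\kappa)(h-\mu)_+^2$. Lemma 14(iii) now gives $R\le U$. ∎

*Proof of Theorem 4(iii).* Let $\bar P_G$ and $\bar R_G$ be the averages of $P_G$ and $R_G$ over the two points $\pm4\sqrt2\,\mathbf v$. Put

$$s_\pm=s_G(\mathbf c\pm4\sqrt2\,\mathbf v),\qquad \bar\psi=\tfrac12\big(\psi(s_+)+\psi(s_-)\big).$$

The linear terms cancel in $\bar P$. Together with Lemma 14(iii), this gives

$$\tfrac12(s_+^2+s_-^2)=a^2+\bar P,\qquad \bar R=\kappa\bar P+\bar\psi.\tag{8}$$

We prove $\bar P_G\ge4Q_G$ and $\bar R_G\ge4U_G$ together by induction. For a leaf, $\bar P=32\ell^2\ge4Q$. For any other node, $\bar P_G=\sum_H\bar R_H\ge4\sum_HU_H=4Q_G$.

Next we bound $\bar\psi$ from below in two ways. First, Lemma 14(i) shows that one of $s_\pm$ is at least $a+4\sqrt2|\ell|$. By parts (i) and (ii) of Lemma 13,

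$$\bar\psi\ge\tfrac12(1-\kappa)\big(4\sqrt2|\ell|-\mu\big)_+^2\ge4(1-\kappa)\big(2|\ell|-\mu\big)_+^2.\tag{9}$$

Second, put $x=\sqrt{a^2/4+Q}-a/2$. Then $\sqrt{a^2+\bar P}\ge\sqrt{a^2+4Q}=a+2x$. Jensen's inequality, applied to the convex function in Lemma 13(i), and (8) give

$$\bar\psi\ge\psi\Big(\sqrt{a^2+\bar P}\Big)\ge(1-\kappa)(2x-\mu)_+^2\ge4(1-\kappa)(x-\mu)_+^2.\tag{10}$$

Every node, leaf or not, has $h\le\max\{2|\ell|,x\}$. Hence (9) and (10) imply $\bar\psi\ge4(1-\kappa)(h-\mu)_+^2$. By (8), $\bar R\ge4U$, which completes the induction. The inequality $\bar P_G\ge4Q_G$ is the assertion. ∎

## C Proof of Theorem 5

For $\|\mathbf u\|\le r$, Theorem 4(ii) gives

$$s_G(\mathbf c+\mathbf X^T\mathbf u)^2-a_G^2\le2a_Gr\|\mathbf f_G\|+\Psi_G(r).$$

This proves the left inequality.

Put $L=4\sqrt2\,\alpha$. Theorem 4(iii) gives $q\le\Psi_G(\alpha r)\le V_G(Lr)/4$. Maximizing the lower bound of Theorem 4(ii) over $\|\mathbf u\|\le Lr$ gives $2a_GLr\|\mathbf f_G\|\le V_G(Lr)$. Since $V_G\ge0$,

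$$2a_Gr\|\mathbf f_G\|+q\le\big(1/L+1/4\big)V_G(Lr)\le V_G(Lr).\qquad∎$$

## D Proofs of Lemma 6, Lemma 7 and Theorem 8

If $\mathcal N$ is empty, take $\mathbf W=\mathbf I/N$. Then $\mathbf M$, $\Psi_G$ and the $q_j$ all vanish. We therefore assume that $\mathcal N\ne\emptyset$.

*Proof of Lemma 6.* We use a rank-one iteration of the kind familiar from optimal design [20]. Start from $\mathbf W=\mathbf I/N$. Symmetric Gaussian elimination either verifies (6) or finds a unit vector $\mathbf u$ such that

$$\sum_{H\in\mathcal N}\gamma_H>4|G|,\qquad\text{where }\gamma_H=\frac{\langle\mathbf f_H,\mathbf u\rangle^2}{\mathbf f_H^T\mathbf W\mathbf f_H}.$$

In the second case, put $\eta=1/(4|G|)$ and replace $\mathbf W$ by $(\mathbf W+\eta\mathbf u\mathbf u^T)/(1+\eta)$. This preserves the trace and positive definiteness.

Consider the potential $\prod_{H\in\mathcal N}\mathbf f_H^T\mathbf W\mathbf f_H/\|\mathbf f_H\|^2$. Since $|\mathcal N|\le2|G|$, an update multiplies it by

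$$\frac{\prod_H(1+\eta\gamma_H)}{(1+\eta)^{|\mathcal N|}}\ge\frac{1+\eta\sum_H\gamma_H}{e^{1/2}}>\frac2{\sqrt e}>1.2.$$

The potential is initially at least $N^{-2|G|}$ and never exceeds $1$. Hence there are $O(|G|\log N)$ updates. Each round costs $O(N^2|G|+N^3)$. ∎

*Proof of Lemma 7.* Part (i) holds because $\mathbf M\succeq0$. Part (ii) follows from

$$\|\mathbf M\|_2^2\le\operatorname{tr}(\mathbf M^2)=\sum_Kd_K\,\mathbf f_K^T\mathbf M\mathbf f_K\le b\operatorname{tr}\mathbf M.\tag{11}$$

For (iii), let $\mathbf u$ be a unit vector and put $\sigma=|G|^{1/3}$. Define

$$J=\{H\in\mathcal N:\langle\mathbf f_H,\mathbf u\rangle^2>\sigma\,\mathbf f_H^T\mathbf W\mathbf f_H\}.$$

By (6), $|J|\le4|G|/\sigma=4\sigma^2$. The nodes outside $J$ contribute at most $\sigma\operatorname{tr}(\mathbf M\mathbf W)$ to $\mathbf u^T\mathbf M\mathbf u$.

Let $\mathbf M_J=\sum_{K\in J}d_K\mathbf f_K\mathbf f_K^T$. Since $\mathbf M\succeq d_K\mathbf f_K\mathbf f_K^T$, we have $d_K\|\mathbf f_K\|^2\le b$, and so $\operatorname{tr}\mathbf M_J\le|J|b$. Since $\mathbf M_J\preceq\mathbf M$, the computation in (11) gives

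$$\|\mathbf M_J\|_2^2\le b\operatorname{tr}\mathbf M_J\le4\sigma^2b^2.$$

Therefore $\mathbf u^T\mathbf M\mathbf u\le\sigma\operatorname{tr}(\mathbf M\mathbf W)+2\sigma b$. ∎

*Proof of Theorem 8.* For $\mathbf Z\succeq0$, write $\mathbf t[\mathbf Z]=(\mathbf f_H^T\mathbf Z\mathbf f_H)_{H\subseteq G}$. Let $\Pi$ be the orthogonal projector onto the column space of $\mathbf X_G$. This space has dimension at most $\nu$ and contains every $\mathbf f_H$ with $H\subseteq G$. Put

$$\mathcal F=\{\mathbf f_K\mathbf f_K^T/\|\mathbf f_K\|^2:K\in\mathcal N\},\qquad\mathcal Z_1=\{\Pi/\nu\},\qquad\mathcal Z_2=\{\Pi/\nu\}\cup\mathcal F,\qquad\mathcal Z_3=\{\mathbf W\}\cup\mathcal F.$$

All these matrices are positive semidefinite with trace at most one, and

$$q_j=\max_{\mathbf Z\in\mathcal Z_j}Q_G\big(\alpha_j^2r^2\,\mathbf t[\mathbf Z]\big).$$

By the spectral theorem, $\alpha_j^2r^2\mathbf Z$ is a convex combination of matrices $\mathbf u\mathbf u^T$ with $\|\mathbf u\|\le\alpha_jr$. Convexity of $Q_G$ gives $q_j\le\Psi_G(\alpha_jr)$.

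For the other inequality, fix $\mathbf u$ with $\|\mathbf u\|\le r$. Extend $Q_G$ to all real vectors by first taking coordinatewise positive parts. The extension is finite, convex and nondecreasing, so it has a subgradient $\mathbf d\ge0$ at $\mathbf t[\mathbf u\mathbf u^T]$. Thus there is a number $\gamma$ such that

$$Q_G(\mathbf t)\ge\langle\mathbf d,\mathbf t\rangle-\gamma\quad\text{for all }\mathbf t\ge0,$$

with equality at $\mathbf t[\mathbf u\mathbf u^T]$. Put $\mathbf M=\sum_Hd_H\mathbf f_H\mathbf f_H^T$, so that $\langle\mathbf d,\mathbf t[\mathbf Z]\rangle=\operatorname{tr}(\mathbf M\mathbf Z)$. Lemma 7 provides $\mathbf Z\in\mathcal Z_j$ with $\|\mathbf M\|_2\le\alpha_j^2\operatorname{tr}(\mathbf M\mathbf Z)$. Then

$$Q_G(\mathbf t[\mathbf u\mathbf u^T])=\mathbf u^T\mathbf M\mathbf u-\gamma\le\alpha_j^2r^2\operatorname{tr}(\mathbf M\mathbf Z)-\gamma\le Q_G\big(\alpha_j^2r^2\mathbf t[\mathbf Z]\big)\le q_j.\qquad∎$$

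## E Proofs of Theorem 9 and Corollary 10

*Proof of Theorem 9.* Since $L_j=4\sqrt2\,\alpha_j$, Theorems 5 and 8 give

$$\max_{\theta\in B(\mathbf o,r)}s_G(\mathbf X^T\theta)^2\ \le\ a_G^2+2a_Gr\|\mathbf f_G\|+q_j\ \le\ \max_{\theta\in B(\mathbf o,L_jr)}s_G(\mathbf X^T\theta)^2.\tag{12}$$

(i): By the left inequality, (HiLFre) implies (Ideal). So does (MLFre), and Lemma 2 gives safety. The comparison with MLFre holds by definition.

(ii): The right inequality is the loss bound. For the costs, note that the tree has fewer than $2p$ nodes. All aggregated features and their norms take $O(Np)$ operations, and one run of Algorithm 1 then gives $q_1$ at every node.

The value $q_2$ requires the inner products $\langle\mathbf f_H,\mathbf f_K\rangle$ for $H,K\subseteq G$, and at most $2|G|$ evaluations of $Q_G$. This costs $O(N|G|^2)$. By (3), the map $\mathbf z\mapsto(\langle\mathbf g_H,\mathbf z\rangle)_{H\subseteq G}$ costs $O(|G|)$. If $\mathbf X_G^T\mathbf X_G$ is stored, applying this map to its columns and then to the rows of the result gives all the inner products in $O(|G|^2)$ operations. The cost of $q_3$ is polynomial by Lemma 6.

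(iii): We have $B(\mathbf o,L_jr)\subseteq B(\theta^*(\lambda),(L_j+1)r)$. If $(L_j+1)r<D_G(\lambda)$, then (Ideal) holds on $B(\mathbf o,L_jr)$ and (ii) applies. The ball (5) has radius at most $\frac12\|\mathbf y\|(1/\lambda_{k+1}-1/\lambda_k)$, which gives the last claim. ∎

*Proof of Corollary 10.* We construct an ellipsoid $\mathcal E$ with center $\mathbf o$ such that

$$\mathcal D\subseteq\mathcal E\subseteq\mathbf o+\sqrt{10}(\mathcal D-\mathbf o).$$

If $N=1$, the dome is itself an ellipsoid. Otherwise, let $r_0$ be the radius of the ball defining it. If $\mathcal D$ contains a half-ball, let $\mathbf o$ be the midpoint of the axis of that half-ball. Then $B(\mathbf o,r_0/2)\subseteq\mathcal D\subseteq B(\mathbf o,3r_0/2)$, and we take the larger ball as $\mathcal E$.

In the remaining case, let $\xi$ be the height above the base, in units of the height of $\mathcal D$. Let $\zeta$ be the displacement from the axis, in units of the base radius. Then

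$$\{\xi\ge0,\ \xi+\|\zeta\|\le1\}\subseteq\mathcal D\subseteq\{0\le\xi\le1,\ \|\zeta\|\le1\}.$$

The ellipsoid $\mathcal E=\{2(\xi-\frac12)^2+\frac12\|\zeta\|^2\le1\}$ contains the cylinder on the right. If we shrink it about its center by $\sqrt{10}$, the Cauchy–Schwarz inequality gives $|\xi-\frac12|+\|\zeta\|\le\frac12$. So the shrunken ellipsoid lies in the cone on the left.

Write $\mathcal E=\mathbf o+\Lambda B(0,1)$ with $\Lambda$ invertible. Apply (12) to the matrix $\Lambda^T\mathbf X$ and the ball $B(\Lambda^{-1}\mathbf o,1)$. Its two sides become maxima of $s_G(\mathbf X^T\theta)^2$ over $\mathcal E$ and over $\mathbf o+L_j(\mathcal E-\mathbf o)$. Both claims follow. ∎

## F Proof of Proposition 11

(i): Let $G=\{1,2\}$ have weight one, and give its leaves weight zero. Take

$$\mathbf x_{1},\mathbf x_2=\big(\pm\eta/\sqrt2,\ \sqrt{1-\eta^2/2}\big),\qquad\mathbf o=\big((1-\eta^2)/\eta,\ 0\big).$$

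Then $a_G=1-\eta^2$, $\mathbf f_G=(\eta,0)$ and $q_1=2r^2$. The left side of (MLFre) is $a_G+r\|\mathbf X_G\|_2\ge1-\eta^2+r$, so that test fails for $r\ge\eta^2$. For $r\le\eta/2$, the left side of (HiLFre) is at most

$$(1-\eta^2)^2+(1-\eta^2)\eta^2+\eta^2/2=1-\eta^2/2<1.$$

In particular, (Ideal) holds at radius $\eta/2$. The loss of MLFre therefore exceeds $1/(2\eta)$.

(ii): Let $G=[k]$ have singleton children, with all weights equal to one. Take $\mathbf x_1=\mathbf o=\mathbf e_1$ and $\mathbf x_2=\dots=\mathbf x_k=\mathbf e_2$. Then $\|\mathbf X_G\|_2=\sqrt{k-1}$. Increasing the first coordinate of $\mathbf c$ shows that the left side of (MLFre) is at least $r\sqrt{k-1}$. On the other hand, $a_G=0$ and $q_1=r^2+(k-1)(r-1)_+^2$. So (HiLFre) holds for all $r<1$.

It remains to realize these balls by (5). In both examples, $0<r<\|\mathbf o\|$. Put $\theta'=(1-r/\|\mathbf o\|)\mathbf o$. This point lies in the ball, so $s_G(\mathbf X^T\theta')<w_G$ and $\mathbf X^T\theta'\in\mathcal C_G+\mathcal B_G$.

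Append a zero row to $\mathbf X$, add the column $\mathbf e_3$ as a separate root of weight one, and take $\mathbf y=(\theta',2)$. At $\lambda_0=1$, the optimality condition holds when the new coefficient is one and all others are zero. Thus $\lambda_0<\lambda_{\max}$, $\theta^*(1)=(\theta',1)$, $\mathbf n=\mathbf e_3$ and $\mathbf y^\perp=(\theta',0)$. Choose $\lambda$ so that $\tau=r/(\|\mathbf o\|-r)$. The ball (5) then has center $(\mathbf o,1)$ and radius $r$, and both tests at $G$ are unchanged. ∎

## G Proof of Theorem 12

We use the following case of the restricted isometry theorem for bounded orthonormal systems ([15]; [6, Theorem 12.31]). There is an absolute constant $C$ with this property. Suppose that $\mathbf X\in\{\pm1\}^{N\times p}$ has independent, identically distributed rows with identity second moment matrix, and that $N\ge Cs\ln^4p$. Then, with probability tending to one as $p\to\infty$,

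$$\|\mathbf X_S\|_2^2\le2N\quad\text{for all }|S|\le s.\tag{13}$$

Suppose that a safe polynomial-time sphere rule has loss $O(N^{1/4-\varepsilon})$. We use it to detect a planted clique with $\delta=\varepsilon/2$.

**The instance.** Given a graph on $n$ vertices, put $N=\lfloor n/2\rfloor$. Let $\mathbf A\in\{\pm1\}^{N\times N}$ record the edges between two fixed disjoint sets of $N$ vertices, with $+1$ for an edge. Index the $p=\binom N2$ features by pairs, and set

$$X_{i,\{j,l\}}=A_{ij}A_{il}.$$

Let $k$ be the largest perfect square not exceeding $n^{1/2-\delta}/3$. The tree has root $G=[p]$ of weight $k$ and singleton children of weight one, so

$$s_G(\mathbf z)^2=\sum_i(|z_i|-1)_+^2.$$

Run the rule at $G$ on the ball $B(0,r)$ with $r=3/\sqrt k$.

**No planted clique.** The rows of $\mathbf X$ are independent and identically distributed, with identity second moment matrix. Since $k^2=O(N^{1-2\delta})$, property (13) holds with $s=k^2$ with probability $1-o(1)$.

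Put $r_0=k/(2\sqrt N)$, and let $\|\theta\|\le r_0$. By (13), the squares of any $k^2$ coordinates of $\mathbf X^T\theta$ sum to at most $k^2/2$. Hence fewer than $k^2$ coordinates exceed one in absolute value, and $s_G(\mathbf X^T\theta)^2\le k^2/2$. So (Ideal) holds on $B(0,r_0)$. Moreover,

$$\frac{r_0}{r}=\frac{k^{3/2}}{6\sqrt N}=\Theta\big(N^{1/4-3\varepsilon/4}\big).$$

For large $n$, this ratio exceeds the loss of the rule, which must therefore discard $G$.

**A planted clique.** With probability $1-o(1)$, each of the two vertex sets contains at least $k$ clique vertices. Let $\mathbf u$ equal $r/\sqrt k$ on $k$ clique rows and zero elsewhere. Then $\|\mathbf u\|=r$, and at least $\binom k2$ coordinates of $\mathbf X^T\mathbf u$ equal $3$. For $k\ge2$, this gives

$$s_G(\mathbf X^T\mathbf u)^2\ge2k(k-1)\ge k^2.$$

By continuity, some $\theta\in B(0,r)$ has $s_G(\mathbf z)=k$, where $\mathbf z=\mathbf X^T\theta$.

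Define $\beta_i=\operatorname{sign}(z_i)(|z_i|-1)_+$. Then $\|\beta\|=k$, and $\mathbf z-\beta$ is a subgradient of the $\ell_1$ norm at $\beta$. Thus

$$\mathbf z=(\mathbf z-\beta)+k\beta/\|\beta\|\in\partial\phi(\beta).$$

For $\lambda=1$ and $\mathbf y=\mathbf X\beta+\theta$, the nonzero vector $\beta$ solves (TGL), and the dual optimum $\theta$ lies in the ball. A safe rule therefore cannot discard $G$.

The rule distinguishes the two distributions with error probability $o(1)$, which contradicts the hypothesis. Finally, these instances have $|G|\le N^2$, so $|G|^{1/8-\varepsilon}\le N^{1/4-2\varepsilon}$. The same argument excludes loss $O(|G|^{1/8-\varepsilon})$. ∎
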